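# A LOWER BOUND ON THE NUMBER OF NEWTON SYSTEMS SOLVED BY DETERMINISTIC MATRIX–FREE ALGORITHMS FOR BOUND–CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine scaling interior–point algorithms for optimal control compute their steps from linear systems in which a diagonal matrix is added to the reduced Hessian. This paper bounds what any choice of that matrix can achieve. The problems considered are linear–quadratic, with $n$ nonnegative controls, an arbitrary control–to–state matrix of norm at most one, and a regularization parameter $\gamma\le 1/8$. The algorithms are deterministic and have access to the control–to–state matrix only through products and exact solutions of such systems. They are otherwise unrestricted.

Let $\kappa=(1+\gamma)/\gamma$. It is proved that relative accuracy $\epsilon\le 2^{-14}$ requires $\Omega(\min\{\sqrt\kappa\,\ln(1/\epsilon),\sqrt n\})$ of these operations in the worst case. Known methods attain this bound up to a factor $\mathcal O(\ln(\kappa/\epsilon))$. In particular, the factor $\sqrt n$ in the complexity of interior–point methods cannot be removed in this model. The best rate of convergence that holds uniformly in $n$ is shown to be linear, with ratio exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A constant multiple of the identity already gives this ratio.

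**Keywords.** Interior–point algorithms, affine scaling, simple bounds, optimal control problems, mesh independence, oracle complexity, lower bounds.

**AMS subject classifications.** 49M37, 90C20, 90C51, 90C60

## 1. Introduction.

In this paper we study how many linear systems have to be solved to approximate the solution of

$$
\begin{array}{ll}\text{minimize}& \frac12\|y-y_d\|^2+\frac\gamma2\|u\|^2\\[2pt] \text{subject to}& y-Au=0,\\ & u\ge 0,\end{array}\tag{1.1}
$$

where $y\in\mathbb R^n$ is the state, $u\in\mathbb R^n$ is the control, $\gamma>0$, and $\|A\|\le1$. We denote the optimal control by $u_*$ and set

$$
\kappa=\frac{1+\gamma}{\gamma},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Problem (1.1) is among the simplest in the class for which Dennis, Heinkenschloss, and Vicente [8] designed their trust–region interior–point SQP algorithms. Those algorithms never use the entries of the constraint Jacobian. They treat the bounds by the affine scaling of Coleman and Li [6], which adds a diagonal matrix to the reduced Hessian. Global convergence and q–quadratic convergence to nondegenerate solutions are proved in [8], and mesh independent behavior is reported from experiments. It is also observed there that the scaling can be varied [8, Remarks 3.1 and 8.1], and other scalings have since been proposed, see e.g. [11].

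This raises a question. Suppose that the linear systems are solved exactly and that the added matrix is chosen in the best possible way. How fast can the convergence be, and how must it depend on the number of controls?

We answer it for deterministic algorithms that learn about $A$ only through *calls*. A call returns the exact solution of one linear system with matrix $A^TA+\Theta$, together with some matrix–vector products. The algorithm chooses the positive definite matrix $\Theta$, which need not be diagonal, and it may restrict the system to a subspace. All other computation is free.

Our main result (Theorem 6.1) is the following. Let $\gamma\le1/8$, $0<\delta\le1$, and $k\ge1$. For every such algorithm there is a problem (1.1) on which its output $\hat u$ after $k$ calls satisfies

$$
\|\hat u-u_*\|>\frac1{128}\,q^{(1+\delta)k}\,\|u_*\|,\qquad\text{provided that } n\ge 10^7k^2/\delta. \tag{1.2}
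$$

Thus the worst–case error decreases no faster than linearly until the number of calls is of order $\sqrt n$. Two consequences follow.

First, a small relative error $\epsilon$ costs $\Omega(\min\{\sqrt\kappa\ln(1/\epsilon),\sqrt n\})$ calls (Corollary 6.1). Short–step path following needs $\mathcal O(\sqrt n\ln(n\kappa/\epsilon))$ calls, so it is optimal up to the logarithm when $\kappa\ge n$.

Second, no error bound that is independent of $n$ can be smaller than $q^k/128$ (Corollary 6.2). The Peaceman–Rachford iteration [15] has the rate $q$ and uses one fixed multiple of the identity for $\Theta$. No adaptive scaling, active–set strategy, or trust–region rule improves this rate uniformly in $n$.

Earlier lower bounds restrict either the information or the path of the iterates. For algorithms that use only matrix–vector products, the rate $q$ is classical [17], [18]. The hard problems there are unconstrained, and a single call solves them. Lower bounds for methods that use second or higher derivatives are given in [3] for convex minimization and in [14] for contractions. They rely on a nonlinearity that is hidden from the algorithm. In (1.1) the objective is quadratic, and the only nonlinearity, the constraint $u\ge0$, is known in advance. Tight rates for Douglas–Rachford and Peaceman–Rachford splitting in a fixed metric are derived in [10].

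For interior–point methods in linear programming, Todd and Ye [20] prove a bound of order $n^{1/3}$ for a family of long–step primal–dual algorithms. Deza, Nematollahi, and Terlaky [9] construct central paths with nearly $\sqrt n$ sharp turns. Exponential bounds for path following, on data of very large size, are proved in [1], [2]. These results concern particular search directions or neighborhoods of a central path, and they apply even when the matrix is given explicitly. Our bound needs the matrix to be hidden, but it places no condition on the iterates. To our knowledge, it is the first lower bound of order $\sqrt n$ for arbitrary deterministic algorithms based on these linear systems.

The matrices $A$ that we construct do not come from a differential equation. Superlinear convergence in function space and mesh independence are known under further hypotheses, which include a smoothing property of the control–to–state map [12], [13], [21]. See [19] for mesh–dependent behavior of active–set methods. Our result shows that some hypothesis beyond uniform bounds on the derivatives and uniform convexity is necessary. The hard problems may be degenerate. They can be taken nondegenerate if the output of the algorithm depends continuously on the data (Remark 6.2).

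The proof builds $A$ while the algorithm runs, as in the resisting oracles of [17], [18], and hides the solution along a chain of directions. Two new difficulties arise. A linear solve can pass through a whole chain at once, and we use the Borsuk–Ulam theorem to stop it after one link. Also, the nonnegative orthant is not invariant under rotations, so the links must stay close to vectors with few nonzero components. We control the accumulated deviation with the barrier method of Batson, Spielman, and Srivastava [5]. This is what allows $n$ to be of order $k^2$.

The plan of the paper is as follows. Section 2 defines the class of algorithms, and Section 3 writes the optimality conditions as a fixed–point equation. The hard problems are constructed in Section 4 and analyzed in Section 5. The lower bound is proved in Section 6 and compared with upper bounds in Section 7. Section 8 contains conclusions and open questions.

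Norms are Euclidean or spectral. For a vector $x$, the vectors $|x|$, $x_+=\max\{x,0\}$, and $x_-=\max\{-x,0\}$ are defined componentwise. The coordinate vectors are $e_1,\dots,e_n$. For an index set $S$, the matrix $J_S$ is the orthogonal projector onto the vectors supported in $S$. We write $B\preceq B'$ if $B'-B$ is positive semi–definite.

## 2. The class of algorithms.

Eliminating the state in (1.1) and dropping a constant gives the reduced problem

$$
\text{minimize}\quad \hat f(u)=\tfrac12u^THu+c^Tu\qquad\text{subject to}\quad u\ge0,
$$

where $H=A^TA+\gamma I$ and $c=-A^Ty_d$. The eigenvalues of $H$ lie in $[\gamma,1+\gamma]$.

**Definition 2.1.** *A call consists of a subspace $\mathcal L\subseteq\mathbb R^n$, a symmetric positive definite matrix $\Theta$, and vectors $r,v\in\mathbb R^n$. Its answer is the unique vector $s$ with*

$$
s\in\mathcal L,\qquad (A^TA+\Theta)s-r\perp\mathcal L, \tag{2.1}
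$$

*together with the products of $A$, $A^T$, and $A^TA$ with $s$ and with $v$.*

**Definition 2.2.** *An algorithm with $k$ calls receives $n$, $\gamma$, $y_d$, and $c$, makes $k$ calls, and returns a vector $\hat u\in\mathbb R^n$. Each call and the output are arbitrary functions of the data received and of the preceding answers.*

All algorithms in this paper are therefore deterministic. An algorithm that stops early can be padded with redundant calls.

Let us see how the algorithms of [8] fit into this class. For (1.1), the Jacobian of the state equation with respect to $y$ is the identity. The null–space basis is $W=(A^T\ \ I)^T$, so $\|W\|\le\sqrt2$, and the reduced Hessian is $H$. Let $\bar D$ and $E$ be the diagonal matrices used in [8], and let $\lambda\ge0$ be a multiplier for the trust–region constraint. The matrices of the decoupled and the coupled approach [8, (5.16), (5.21)] are

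$$
A^TA+\gamma I+(E+\lambda I)\bar D^{-2}\qquad\text{and}\qquad(1+\lambda)A^TA+\gamma I+(E+\lambda I)\bar D^{-2}.
$$

For a given $\lambda$, a system with either matrix takes one call. The choice $\lambda=0$ gives the Newton step. Function values, gradients, and Cauchy steps take a bounded number of calls. Hence a variant that combines the Cauchy step and the damped Newton step uses a bounded number of calls per iteration, whatever the scaling. If $\lambda$ is found by an inner iteration, each system solved in it is counted.

Primal and primal–dual interior–point methods also solve systems (2.1) with diagonal $\Theta$. Active–set, projected Newton, and semismooth Newton methods solve them with a coordinate subspace $\mathcal L$. An implementation may factor the matrix in (2.1), as long as it uses the factors only to solve systems and each right hand side is counted.

## 3. Optimality conditions.

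The control $u_*$ is characterized by

$$
u_*\ge0,\qquad w_*=Hu_*+c\ge0,\qquad u_*^Tw_*=0. \tag{3.1}
$$

We use the well–known modulus form of these conditions, see e.g. [4]. Let $\sigma=\sqrt{\gamma(1+\gamma)}$ and define

$$
Q=(\sigma I+H)^{-1}(\sigma I-H),\qquad b=-(\sigma I+H)^{-1}c. \tag{3.2}
$$

Since $\gamma=\sigma/\sqrt\kappa$ and $1+\gamma=\sigma\sqrt\kappa$, the symmetric matrix $Q$ satisfies $\|Q\|\le q$.

**Proposition 3.1.** *The equation*

$$
x=Q|x|+b \tag{3.3}
$$

*has a unique solution $x_*$. Moreover, $u_*=|x_*|+x_*$ and $w_*=\sigma(|x_*|-x_*)$.*

*Proof.* The right hand side of (3.3) is a contraction. The pairs $u,w\ge0$ with $u^Tw=0$ are exactly the pairs $u=|x|+x$, $w=\sigma(|x|-x)$ with $x\in\mathbb R^n$. After this substitution, $w=Hu+c$ becomes (3.3). □

We will construct $Q$ first and recover $A$ from it. For this purpose define

$$
\varphi(\zeta)=\Big(\sigma\,\frac{1-\zeta}{1+\zeta}-\gamma\Big)^{1/2},\qquad -q\le\zeta\le q.
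$$

This function takes values in $[0,1]$, and $\varphi(0)>0$.

**Proposition 3.2.** *Let $Q$ be symmetric with $\|Q\|\le q$, and let $Qp_0=0$. Then $A=\varphi(Q)$ and $y_d=2\sigma p_0/\varphi(0)$ define a problem (1.1) with $c=-2\sigma p_0$. For this problem, (3.2) gives the matrix $Q$ and the vector $b=p_0$.*

*Proof.* We have $\|A\|\le1$ and $H=\sigma(I-Q)(I+Q)^{-1}$, which gives the first formula in (3.2). The rest follows from $Ap_0=\varphi(0)p_0$ and $Hp_0=\sigma p_0$. □

## 4. Construction of the hard problems.

The following model explains the construction. Let $z_0,z_1,\dots$ be unit vectors with disjoint supports and $z_j\perp|z_j|$. Suppose that $Q$ exchanges $|z_{j-1}|$ and $z_j$ for each $j$ and multiplies them by $\rho$. Then the solution of $x=Q|x|+z_0$ is $\sum_j\rho^jz_j$.

We want the $j$–th call to reveal nothing beyond $z_j$. To keep earlier answers valid, we replace $z_j$ and $|z_j|$ by nearby vectors $p_j$ and $t_j$ that are orthogonal to those answers. The links are grouped into stages, which use disjoint sets of coordinates. In this way the errors made in a stage remain small relative to the size of the solution in that stage.

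### 4.1. Parameters.

Throughout Sections 4 and 5 we fix an algorithm with $k\ge1$ calls and assume that

$$
0<\gamma\le\tfrac18,\qquad0<\delta\le1,\qquad n\ge10^7k^2/\delta. \tag{4.1}
$$

In particular, $q\ge1/2$. We set

$$
T=\min\Big\{\Big\lceil\frac1{1-q}\Big\rceil,\ k+1\Big\},\qquad\rho=\min\Big\{q,\ 1-\frac1T\Big\},\qquad\tau=\rho^T,
$$

$$
\ell=\Big\lceil\frac{k+1}T\Big\rceil,\qquad N=(\ell+1)T.
$$

There are two cases. Either $T=\lceil1/(1-q)\rceil$ and $\rho=q$, or $T=k+1$, $\rho=1-1/T$, and $\ell=1$. In both cases $\rho\ge1/2$ and $T-1<1/(1-\rho)\le T$. Using $1/4\le\rho^{1/(1-\rho)}\le1/e$ and $T(\ell-1)\le k$, we obtain

$$
\frac1{1-\rho}\le T,\qquad\frac18\le\tau\le\frac1e,\qquad\tau^{\ell-1}\ge q^k,\qquad N\le k+2T\le5k. \tag{4.2}
$$

Next, let

$$
g=\Big\lfloor\frac n{6(\ell+1)}\Big\rfloor,\qquad D=9N,\qquad\eta=\frac{60N}g,\qquad\theta=11\eta T.
$$

Since $g\ge n/(12(\ell+1))=nT/(12N)$, conditions (4.1) and (4.2) give

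$$
\theta\le7920\,\frac{N^2}n\le\frac\delta{32}. \tag{4.3}
$$

We also have $\eta\le1/2$, $g\ge T$, and $D\le n$.

We choose disjoint sets $I_0,\dots,I_\ell\subseteq\{1,\dots,n\}$ and partition each of them into $2g$ triples. One of the triples of $I_0$ is $\{1,2,3\}$. For $\nu=0,\dots,\ell$, *stage* $\nu$ consists of the indices $j$ with $\nu T\le j<(\nu+1)T$. Each index $j$ of stage $\nu$ will be assigned its own triple $S_j$ in $I_\nu$.

### 4.2. The choice of coordinates.

Let $B$ be positive semi–definite of rank at most $D$, and let $\mu_1,\dots,\mu_D$ be its $D$ largest eigenvalues. For $\lambda>\|B\|$ define

$$
\Phi(\lambda,B)=\sum_{i=1}^D\frac1{\lambda-\mu_i}.
$$

The next lemma is the upper barrier step of [5], in the form for matrix updates used in [7], with one additional averaging condition.

**Lemma 4.1.** *Let $P$ be an orthogonal projector of rank at most $D$ whose range contains the range of $B$. Suppose that $\|B\|<\lambda$ and $\Phi(\lambda,B)\le g/6$. Let $\mathcal T$ be a family of at least $g$ disjoint triples, and let $\psi:\mathcal T\to[0,\infty)$. Then there is $S\in\mathcal T$ such that $B^+=B+PJ_SP$ and $\lambda^+=\lambda+6/g$ satisfy*

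$$
\|B^+\|<\lambda^+,\qquad\Phi(\lambda^+,B^+)\le\frac g6,\qquad\psi(S)\le\frac3g\sum_{S'\in\mathcal T}\psi(S').
$$

*Proof.* We restrict $B$ and the matrices $F_S=PJ_SP$ to a subspace of dimension $D$ that contains the range of $P$. On this subspace let $R=(\lambda^+I-B)^{-1}$. Then $\operatorname{tr}R\le g/6$ and $\sum_{S\in\mathcal T}F_S\preceq I$.

A nonnegative function on $\mathcal T$ exceeds three times its mean on fewer than a third of the triples. Hence some $S$ satisfies the bound on $\psi$ together with

$$
\operatorname{tr}(RF_S)\le\frac3g\operatorname{tr}R\le\frac12,\qquad\operatorname{tr}(R^2F_S)\le\frac3g\operatorname{tr}R^2.
$$

The matrix $K=R^{1/2}F_SR^{1/2}$ satisfies $0\preceq K\preceq\frac12I$, so $(I-K)^{-1}\preceq I+2K$. Therefore $\lambda^+I-B^+=R^{-1/2}(I-K)R^{-1/2}$ is positive definite, and

$$
\Phi(\lambda^+,B^+)\le\operatorname{tr}R+2\operatorname{tr}(R^2F_S)\le\operatorname{tr}R+\frac6g\operatorname{tr}R^2\le\Phi(\lambda,B).
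$$

The last step uses $1/(a+h)+h/(a+h)^2\le1/a$ for $a,h>0$. □

### 4.3. Outline of the construction.

We use the Borsuk–Ulam theorem in the following form [16]: every continuous odd map from the unit sphere of $\mathbb R^3$ to $\mathbb R^2$ has a zero.

**Algorithm 4.1 (Construction of $A$).**

**1** Set $S_0=\{1,2,3\}$, $z_0=p_0=(e_1-e_2)/\sqrt2$, $t_0=|z_0|$, $P_0=0$, $Q_0=0$, and $A_0=\varphi(Q_0)$. Start the given algorithm with $y_d=2\sigma p_0/\varphi(0)$ and $c=-2\sigma p_0$.

**2** For $j=1,\dots,N-1$ do the following, where $\nu$ is the stage of $j$.

- **2.1** If $j\le k$, let $(\mathcal L_j,\Theta_j,r_j,v_j)$ be the $j$–th call. If $j>k$, the output $\hat u$ is already known, and we use the call $(\{0\},I,0,\hat u)$. Let $M_j$ be the linear map $r\mapsto s$ defined by (2.1) with $\mathcal L_j$, $\Theta_j$, and the matrix $A_{j-1}$.

- **2.2** Let $\mathcal R_j$ be the span of the vectors
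$$
v_i,\ M_ir_i,\ M_it_{i-1}\quad(1\le i\le j),\qquad s_i\quad(1\le i<j),\qquad p_i,\ t_i,\ e_l\quad(0\le i<j,\ l\in S_i).
$$
Let $P_j$ be the orthogonal projector onto $J_{I_\nu}\mathcal R_j$.

- **2.3** With sums taken over $\nu T\le i<j$, set
$$
B_j=\sum_iP_iJ_{S_i}P_i,\qquad X_j=\sum_i\rho^{\,i-\nu T}p_i,\qquad Y_j=\sum_i\rho^{\,i-\nu T}t_i.
$$
Choose $S_j$ among the unused triples of $I_\nu$ by Lemma 4.1, applied with $P=P_j$, $B=B_j$, $\lambda=6(D+j-\nu T)/g$, and $\psi(S)=\|J_SX_j\|^2+\|J_SY_j\|^2$.

- **2.4** Write $p(z)=(I-P_j)z$ and $t(z)=(I-P_j)|z|$. Choose a unit vector $z_j$ supported in $S_j$ such that
$$
t(z_j)^Tp(z_j)=0,\qquad t(z_j)^TM_j\,p(z_j)=0. \tag{4.4}
$$
Set $p_j=p(z_j)/\|p(z_j)\|$ and $t_j=t(z_j)/\|t(z_j)\|$.

- **2.5** Set $Q_j=Q_{j-1}+\rho\,(p_jt_{j-1}^T+t_{j-1}p_j^T)$ and $A_j=\varphi(Q_j)$. Answer the call using $A_j$, and let $s_j$ be the solution of (2.1) in this answer.

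**3** Set $Q=Q_{N-1}$ and $A=\varphi(Q)$.

## 5. Intermediate results.

We first check that the construction can be carried out.

**Lemma 5.1.** *Algorithm 4.1 is well defined. The vectors $p_0,t_0,\dots,p_{N-1},t_{N-1}$ are orthonormal, and those of stage $\nu$ are supported in $I_\nu$. For $j\ge1$, the vectors $p_j$ and $t_j$ are orthogonal to $\mathcal R_j$. Furthermore, $\|Q\|=\rho$, $Qp_0=0$, and for each stage $\nu$,*

$$
\Big\|\sum_{j\text{ in stage }\nu}P_jJ_{S_j}P_j\Big\|\le\eta. \tag{5.1}
$$

*Proof.* We proceed by induction on $j$. The spaces $\mathcal R_j$ increase with $j$ and have dimension at most $9j\le D$. Hence $P_j$ has rank at most $D$, and its range contains the range of $B_j$. At least $2g-T\ge g$ triples of $I_\nu$ are unused.

The hypotheses of Lemma 4.1 on $\lambda$ and $\Phi$ hold when $B_j=0$, which covers $j=1$ and the first index of each later stage. For the other indices they follow from the preceding application of that lemma. Thus Step 2.3 is possible. Every partial sum in (5.1) has norm at most $6(D+T)/g\le\eta$.

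In particular, $\|P_jz\|^2\le\eta\le1/2$ for every unit vector $z$ supported in $S_j$. Hence $p(z)$ and $t(z)$ do not vanish. The map $p$ is odd and the map $t$ is even, so the two expressions in (4.4) are continuous odd functions of $z$. The Borsuk–Ulam theorem provides $z_j$.

The vectors $p_j$ and $t_j$ are supported in $I_\nu$ and orthogonal to $J_{I_\nu}\mathcal R_j$. They are therefore orthogonal to $\mathcal R_j$, which contains all earlier $p_i$ and $t_i$. They are orthogonal to each other by (4.4).

It follows that $Q_j$ has the eigenvalues $\pm\rho$ on the vectors $p_i\pm t_{i-1}$, $1\le i\le j$, and vanishes on their orthogonal complement. Since $\rho\le q$, the matrix $A_j$ is defined. □

The next lemma is the reason for the second equation in (4.4).

**Lemma 5.2.** *Every answer given in Step 2.5 is correct for the final matrix $A$. Moreover, $\hat u$ is orthogonal to $p_j$ and $t_j$ for all $j$ in stage $\ell$.*

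*Proof.* Let $\mathcal P_j=\operatorname{span}\{p_j,t_{j-1}\}$. The plane $\mathcal P_j$ and its orthogonal complement are invariant under both $Q_{j-1}$ and $Q_j$, and these matrices agree on the complement. Hence $A_j-A_{j-1}$ and $A_j^2-A_{j-1}^2$ vanish on $\mathcal P_j^\perp$ and have their ranges in $\mathcal P_j$. From (2.1),

$$
s_j=M_j\big(r_j-(A_j^2-A_{j-1}^2)s_j\big)\in\operatorname{span}\{M_jr_j,\ M_jt_{j-1},\ M_jp_j\}.
$$

The first two spanning vectors belong to $\mathcal R_j$, and the third is orthogonal to $t_j$ by (4.4). Thus $t_j\perp s_j$. Also $t_j\perp v_j$, because $v_j\in\mathcal R_j$.

For $i>j$, the vectors $s_j$ and $v_j$ belong to $\mathcal R_i$, so they are orthogonal to $p_i$ and $t_i$. Altogether, $s_j$ and $v_j$ are orthogonal to $\mathcal P_i$ for every $i>j$. Consequently the symmetric matrices $A$ and $A^2$ act on $s_j$ and $v_j$ as $A_j$ and $A_j^2$ do. So $s_j$ solves (2.1) for $A$, and all the products in the answer are correct.

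The indices of stage $\ell$ satisfy $j\ge\ell T\ge k+1$. For them, $\hat u=v_j\in\mathcal R_j$. □

We now examine a single stage $\nu$. With sums taken over the indices of this stage, let

$$
X=\sum_j\rho^{\,j-\nu T}p_j,\qquad Y=\sum_j\rho^{\,j-\nu T}t_j,\qquad m=\|X\|=\|Y\|=\Big(\frac{1-\tau^2}{1-\rho^2}\Big)^{1/2}.
$$

Let $\Pi$ be the orthogonal projector onto the span of the vectors $p_j,t_j$ of the stage. In the model described at the beginning of Section 4 we would have $Y=|X|$. The following lemma shows that the part of $Y-|X|$ seen by $Q$ is of order $\eta$, although $p_j-z_j$ may be of order $\sqrt\eta$.

**Lemma 5.3.** *In every stage, $\|\Pi(Y-|X|)\|\le11\eta m$.*

*Proof.* Let $\mathcal I$ be a set of indices of the stage, and let $w\in\operatorname{span}\{p_j,t_j:\ j\in\mathcal I\}$. Then $w=\sum_{j\in\mathcal I}(I-P_j)\xi_j$, where $\xi_j$ is supported in $S_j$ and the terms of the sum are mutually orthogonal. By (5.1), the block row with blocks $P_jJ_{S_j}$ has norm at most $\sqrt\eta$. Hence

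$$
\|w\|^2\ge(1-\eta)\sum_j\|\xi_j\|^2,\qquad\Big\|\sum_jP_j\xi_j\Big\|^2\le\eta\sum_j\|\xi_j\|^2.
$$

Outside the set $S(\mathcal I)=\bigcup_{j\in\mathcal I}S_j$, the vector $w$ coincides with $-\sum_jP_j\xi_j$. Since $\eta\le1/2$, we obtain

$$
\|(I-J_{S(\mathcal I)})w\|^2\le2\eta\|w\|^2. \tag{5.2}
$$

Let $d=Y-|X|$, and let $J$ be the coordinate projector onto the union of all triples $S_j$ of the stage. From (5.2),

$$
\|\Pi(I-J)\|\le\sqrt{2\eta},\qquad\|(I-J)d\|\le\|(I-J)X\|+\|(I-J)Y\|\le2\sqrt{2\eta}\,m.
$$

Therefore

$$
\|\Pi(I-J)d\|\le4\eta m. \tag{5.3}
$$

It remains to bound $Jd$. We have $p_j=a(I-P_j)z_j$ with $1\le a\le(1-\eta)^{-1/2}\le1+\eta$. Also $\|J_{S_j}P_jJ_{S_j}\|=\|P_jJ_{S_j}P_j\|\le\eta$. These bounds, and the same bounds for $t_j$, give

$$
\|J_{S_j}p_j-z_j\|\le3\eta,\qquad\big\|J_{S_j}t_j-|z_j|\big\|\le3\eta.
$$

For $i>j$, the vectors $p_i$ and $t_i$ vanish on $S_j$, because $\mathcal R_i$ contains the corresponding coordinate vectors. Since the absolute value is nonexpansive,

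$$
\|J_{S_j}d\|\le6\eta\,\rho^{\,j-\nu T}+\|J_{S_j}X_j\|+\|J_{S_j}Y_j\|,
$$

where $X_0=Y_0=0$.

Apply (5.2) to $X_j$ and $Y_j$, with $\mathcal I$ the set of indices of the stage that precede $j$. It shows that the sum of $\psi$ over the unused triples in Step 2.3 is at most $4\eta m^2$. By the choice of $S_j$,

$$
\sum_j\big(\|J_{S_j}X_j\|+\|J_{S_j}Y_j\|\big)^2\le2T\cdot\frac3g\cdot4\eta m^2\le\eta^2m^2.
$$

Hence $\|Jd\|\le7\eta m$. Together with (5.3), this proves the lemma. □

Let $x_*$ be the solution of $x=Q|x|+p_0$. The stages interact only through the numbers

$$
\alpha_{\nu+1}=\rho\,t_{(\nu+1)T-1}^T|x_*|,\qquad\beta_{\nu-1}=\rho\,p_{\nu T}^T|x_*|,\qquad\nu=0,\dots,\ell.
$$

We also set $\alpha_0=1$ and $\beta_\ell=0$.

For a fixed stage $\nu$, write $x=J_{I_\nu}x_*$, $p=p_{\nu T}$, $t=t_{(\nu+1)T-1}$, and

$$
G=\rho\sum_{\nu T<j<(\nu+1)T}(p_jt_{j-1}^T+t_{j-1}p_j^T).
$$

The components in $I_\nu$ of the equation for $x_*$, and the definitions above, read

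$$
x=G|x|+\alpha_\nu p+\beta_\nu t,\qquad\alpha_{\nu+1}=\rho\,t^T|x|,\qquad\beta_{\nu-1}=\rho\,p^T|x|. \tag{5.4}
$$

The vectors $p$ and $t$ are orthogonal to the range of $G$. By orthonormality, every $w\in\mathbb R^n$ satisfies

$$
\rho^2\|\Pi w\|^2=\|Gw\|^2+(\rho\,t^Tw)^2+(\rho\,p^Tw)^2. \tag{5.5}
$$

**Lemma 5.4.** *For $\nu=0,\dots,\ell$,*

$$
\alpha_{\nu+1}^2+\beta_{\nu-1}^2\le\alpha_\nu^2+\beta_\nu^2. \tag{5.6}
$$

*If $\alpha_\nu\ge0$, then*

$$
\max\{|\alpha_{\nu+1}-\tau\alpha_\nu|,\ |\beta_{\nu-1}|\}\le|\beta_\nu|+\theta\alpha_\nu. \tag{5.7}
$$

*If $\alpha_\ell\ge0$, then the projector $\Pi$ of stage $\ell$ satisfies*

$$
\|\Pi u_*\|\ge(\sqrt2-2\theta)\,m\,\alpha_\ell. \tag{5.8}
$$

*Proof.* By (5.4), $\|x\|^2=\|G|x|\|^2+\alpha_\nu^2+\beta_\nu^2$. By (5.5) with $w=|x|$, we have $\|G|x|\|^2+\alpha_{\nu+1}^2+\beta_{\nu-1}^2\le\|x\|^2$. This proves (5.6).

Now let $\alpha_\nu\ge0$, and set

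$$
\Delta=x-\alpha_\nu X,\qquad\Lambda=|x|-\alpha_\nu Y,\qquad h=11\eta m\alpha_\nu.
$$

We have $GY=X-p$, $\rho\,t^TY=\tau$, and $p^TY=0$. So (5.4) gives

$$
\Delta=G\Lambda+\beta_\nu t,\qquad\alpha_{\nu+1}-\tau\alpha_\nu=\rho\,t^T\Lambda,\qquad\beta_{\nu-1}=\rho\,p^T\Lambda.
$$

From $\Lambda=(|x|-|\alpha_\nu X|)-\alpha_\nu(Y-|X|)$ and Lemma 5.3 we obtain

$$
\|\Pi\Lambda\|\le\|\Delta\|+h. \tag{5.9}
$$

We apply (5.5) to $\Lambda$ and use $\|G\Lambda\|^2=\|\Delta\|^2-\beta_\nu^2$. This yields

$$
(\alpha_{\nu+1}-\tau\alpha_\nu)^2+\beta_{\nu-1}^2\le\beta_\nu^2+\rho^2(\|\Delta\|+h)^2-\|\Delta\|^2\le\beta_\nu^2+\frac{\rho^2h^2}{1-\rho^2},
$$

where the second inequality follows by maximizing over $\|\Delta\|$. Since $m^2\le1/(1-\rho^2)\le T$, the last term is at most $\theta^2\alpha_\nu^2$. This proves (5.7).

Finally, let $\nu=\ell$. Then $\beta_\ell=0$, so $\|\Delta\|=\|G\Lambda\|\le\rho\|\Pi\Lambda\|$. By (5.9) and (4.2),

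$$
\|\Delta\|\le\|\Pi\Lambda\|\le\frac h{1-\rho}\le\theta m\alpha_\ell.
$$

Now (5.8) follows from $\Pi u_*=\Pi(x+|x|)=\alpha_\ell(X+Y)+\Pi\Delta+\Pi\Lambda$ and $\|X+Y\|=\sqrt2\,m$. □

We can now show that the solution reaches the last stage with almost the rate of decay of the model.

**Lemma 5.5.** *We have $\alpha_\ell\ge(\tau-2\theta)^\ell>0$.*

*Proof.* By (5.6), $\beta_{\nu-1}^2-\alpha_\nu^2\le\beta_\nu^2-\alpha_{\nu+1}^2$. Since $\beta_\ell=0$, it follows that $|\beta_\nu|\le|\alpha_{\nu+1}|$ for $\nu=0,\dots,\ell$.

Suppose that $\alpha_\nu>0$ and $\alpha_{\nu+1}\le0$. Then (5.7) gives

$$
|\alpha_{\nu+1}|+\tau\alpha_\nu\le|\alpha_{\nu+1}|+\theta\alpha_\nu,
$$

which contradicts $\theta<\tau$. Since $\alpha_0=1$, the numbers $\alpha_0,\dots,\alpha_{\ell+1}$ are all positive.

Next we prove $|\beta_\nu|\le2\theta\alpha_{\nu+1}$ by backward induction. This is true for $\nu=\ell$. If it holds for $\nu$, then (5.7), $\tau\le1/e$, and $\theta\le1/32$ give

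$$
\alpha_{\nu+1}\le\frac{\tau+\theta}{1-2\theta}\,\alpha_\nu\le\frac12\alpha_\nu.
$$

Hence the right hand side of (5.7) is at most $2\theta\alpha_\nu$. This gives $|\beta_{\nu-1}|\le2\theta\alpha_\nu$ and completes the induction. It also gives $\alpha_{\nu+1}\ge(\tau-2\theta)\alpha_\nu$ for every $\nu$, which proves the lemma. □

## 6. The lower bound.

We are ready to prove the estimate (1.2).

**Theorem 6.1.** *Let $0<\gamma\le1/8$, $0<\delta\le1$, $k\ge1$, and $n\ge10^7k^2/\delta$. For every deterministic algorithm with $k$ calls there is a problem (1.1), with $\|A\|\le1$ and $u_*\ne0$, on which the output satisfies*

$$
\|\hat u-u_*\|>\frac1{128}\,q^{(1+\delta)k}\,\|u_*\|.
$$

*Proof.* Consider the problem produced by Algorithm 4.1. By Proposition 3.2 and Lemma 5.2, the given algorithm, when run on this problem, receives the data and the answers used in the construction. It therefore returns the same vector $\hat u$. We have $u_*\ne0$ because $c$ has a negative component.

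The vector $p_0$ is orthogonal to the range of $Q$, so $\|x_*\|^2\le\rho^2\|x_*\|^2+1$. By Proposition 3.1,

$$
\|u_*\|\le2\|x_*\|\le\frac2{\sqrt{1-\rho^2}}.
$$

Let $\Pi$ be the projector of stage $\ell$. Lemma 5.2 gives $\Pi\hat u=0$. From (4.2) and (4.3) we have $(\sqrt2-2\theta)\sqrt{1-\tau^2}>1$. Thus (5.8) and Lemma 5.5 yield

$$
\|\hat u-u_*\|\ge\|\Pi u_*\|>\frac{\alpha_\ell}{\sqrt{1-\rho^2}}\ge\frac12(\tau-2\theta)^\ell\,\|u_*\|.
$$

Again by (4.2) and (4.3),

$$
\tau-2\theta\ge\tau\Big(1-\frac\delta2\Big)\ge\tau e^{-\delta}\ge\tau^{1+\delta}.
$$

Hence $(\tau-2\theta)^\ell\ge(\tau q^k)^{1+\delta}\ge q^{(1+\delta)k}/64$, and the proof is complete. □

**Corollary 6.1.** *Let $0<\gamma\le1/8$ and $0<\epsilon<1/128$. Suppose that a deterministic algorithm with $k$ calls achieves $\|\hat u-u_*\|\le\epsilon\|u_*\|$ on all problems (1.1) with the given $n$ and $\gamma$. Then*

$$
k\ge\Big\lfloor\min\Big\{\frac{\sqrt\kappa}5\,\ln\frac1{128\epsilon},\ \ 10^{-4}\sqrt n\Big\}\Big\rfloor.
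$$

*Proof.* Let $k_0$ denote the right hand side and suppose that $k<k_0$. We pad the algorithm to $k_0$ calls and apply Theorem 6.1 with $\delta=1$. For $\kappa\ge9$ we have

$$
\frac2{\sqrt\kappa}\le\ln\frac1q\le\frac{2.1}{\sqrt\kappa}. \tag{6.1}
$$

Hence $q^{2k_0}\ge128\epsilon$, and the relative error exceeds $\epsilon$ on some problem. This is a contradiction. □

**Corollary 6.2.** *Let $0<\gamma\le1/8$ and $k\ge1$. Suppose that for every $n$ there is a deterministic algorithm with $k$ calls that achieves $\|\hat u-u_*\|\le\omega_k\|u_*\|$ on all problems (1.1), where $\omega_k$ does not depend on $n$. Then $\omega_k\ge q^k/128$.*

*Proof.* Apply Theorem 6.1 for each $\delta\in(0,1]$ with $n$ sufficiently large, and let $\delta$ tend to zero. □

**Remark 6.1.** Multiplying $y_d$ by a positive number multiplies $u_*$ by the same number. The construction can therefore be carried out with an arbitrarily small $y_d$, and then the origin is arbitrarily close to the solution. Knowing a point that is close to $u_*$ in the Euclidean norm does not remove the lower bound.

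**Remark 6.2.** The quadratic rate in [8, Corollary 9.1] is an asymptotic statement about one nondegenerate problem, and Theorem 6.1 does not contradict it. For (1.1), nondegeneracy means that $x_*$ has no zero component. Our construction does not guarantee this, but such problems are dense. Indeed, we can first perturb $A$ to a nonsingular matrix of norm at most one. Then every $x$ solves (3.3) for

$$
y_d=A^{-T}(\sigma I+H)(x-Q|x|),
$$

and this vector depends continuously on $x$. The inequality in Theorem 6.1 is strict, and $u_*$ depends continuously on $(A,y_d)$. Hence the theorem holds with a nondegenerate problem for every algorithm whose output is a continuous function of $(A,y_d)$.

## 7. Upper bounds.

The two methods in this section are known. We state their guarantees in terms of calls and relative errors so that they can be compared with Section 6.

The first is the fixed–point iteration for (3.3), which is the Peaceman–Rachford method for (3.1). See [4], [10], [15].

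**Proposition 7.1.** *For every $n$ and $k$ there is an algorithm with $k$ calls, all with $\Theta=(\gamma+\sigma)I$, that achieves $\|\hat u-u_*\|\le(1+\sqrt\kappa)\,q^k\|u_*\|$ on all problems (1.1).*

*Proof.* Let $x_0=-c_+/(2\sigma)$ and

$$
x_{j+1}=(H+\sigma I)^{-1}(2\sigma|x_j|-c)-|x_j|=Q|x_j|+b.
$$

Each step takes one call. The output $\hat u=|x_k|+x_k$ satisfies $\|\hat u-u_*\|\le2q^k\|x_0-x_*\|$.

Since $w_*\ge0$, we have $\|w_*-c_+\|\le\|w_*-c\|\le(1+\gamma)\|u_*\|$. Together with $2x_*=u_*-w_*/\sigma$, this gives $2\|x_0-x_*\|\le(1+\sqrt\kappa)\|u_*\|$. □

The second method is short–step path following. We use two facts from [18, Section 4.1]. Let $F$ be a standard self–concordant function with positive definite Hessian, and suppose that its Newton decrement

$$
\lambda=\big(\nabla F(u)^T\nabla^2F(u)^{-1}\nabla F(u)\big)^{1/2}
$$

is less than one. Then the Newton step stays in the domain of $F$, and the decrement at the new point is at most $(\lambda/(1-\lambda))^2$. Also, the distance from $u$ to the minimizer of $F$, in the norm defined by $\nabla^2F(u)$, is at most $\lambda/(1-\lambda)$.

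**Proposition 7.2.** *Let $0<\gamma\le1/8$ and $0<\epsilon<1$. There is an algorithm with $\mathcal O(\sqrt n\,\ln(n\kappa/\epsilon))$ calls, all with diagonal $\Theta$, that achieves $\|\hat u-u_*\|\le\epsilon\|u_*\|$ on all problems (1.1).*

*Proof.* If $c_-=0$, then $u_*=0$. Otherwise we scale the problem so that $\|c_-\|=1$. By (3.1), $\gamma\|u_*\|^2\le c_-^Tu_*$ and $(Hu_*)_+\ge c_-$. Hence

$$
\frac1{1+\gamma}\le\|u_*\|\le\frac1\gamma,\qquad\|Hu_*\|\le\kappa.
$$

In particular, replacing each $c_i$ by $\min\{c_i,\kappa\}$ does not change $u_*$. We may thus assume that $|c_i|\le\kappa$.

Let

$$
\Psi(u)=-\sum_{i=1}^n\big(\ln u_i+\ln(\gamma^{-1}-u_i)\big),\qquad F_\mu=\mu\hat f+\Psi.
$$

The Newton iterate $u^+$ for $F_\mu$ solves

$$
\big(H+\mu^{-1}\nabla^2\Psi(u)\big)u^+=\mu^{-1}\big(\nabla^2\Psi(u)u-\nabla\Psi(u)\big)-c,
$$

which takes one call. At the center of the box $[0,\gamma^{-1}]^n$ we have $\nabla\Psi=0$ and $\nabla^2\Psi=8\gamma^2I$. There the decrement of $F_\mu$ is at most $\mu\kappa^2\sqrt n$. We start at this point with $\mu=1/(9\kappa^2\sqrt n)$.

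Let $h=1/(10\sqrt{2n})$ and $\mu'=(1+h)\mu$. Then $\nabla F_{\mu'}=(1+h)\nabla F_\mu-h\nabla\Psi$ and $\nabla^2\Psi\preceq\nabla^2F_\mu\preceq\nabla^2F_{\mu'}$. Also $\nabla\Psi^T(\nabla^2\Psi)^{-1}\nabla\Psi\le2n$. So if the decrement of $F_\mu$ is at most $1/9$, that of $F_{\mu'}$ is at most $(1+h)/9+1/10\le1/4$. One Newton step reduces it to at most $1/9$ again.

The minimizer $u(\mu)$ of $F_\mu$ has duality gap $2n/\mu$, so $\|u(\mu)-u_*\|^2\le4n/(\gamma\mu)$. Since $\gamma\mu I\preceq\nabla^2F_\mu$, the current iterate satisfies

$$
\|u-u_*\|\le\frac{1+2\sqrt n}{\sqrt{\gamma\mu}}.
$$

This is at most $\epsilon/(1+\gamma)$ after $\mathcal O(\sqrt n\ln(n\kappa/\epsilon))$ steps. □

Let $\mathcal N(n,\gamma,\epsilon)$ be the least number of calls with which a deterministic algorithm achieves $\|\hat u-u_*\|\le\epsilon\|u_*\|$ on all problems (1.1).

**Corollary 7.1.** *There is an absolute constant $C$ such that, for $0<\gamma\le1/8$ and $0<\epsilon\le2^{-14}$,*

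$$
\Big\lfloor10^{-4}\min\Big\{\sqrt\kappa\,\ln\frac1\epsilon,\ \sqrt n\Big\}\Big\rfloor\ \le\ \mathcal N(n,\gamma,\epsilon)\ \le\ C\min\{\sqrt\kappa,\sqrt n\}\,\ln\frac\kappa\epsilon
$$

*for all $n$, and*

$$
\Big|\sup_n\mathcal N(n,\gamma,\epsilon)-\frac{\ln(1/\epsilon)}{\ln(1/q)}\Big|\le C\sqrt\kappa\,\ln\kappa.
$$

*Proof.* The lower bound in the first estimate follows from Corollary 6.1, since $\ln(1/(128\epsilon))\ge\frac12\ln(1/\epsilon)$. The upper bound follows from Proposition 7.1 and (6.1) if $n\ge\kappa$, and from Proposition 7.2 otherwise. The second estimate follows from Corollary 6.2, Proposition 7.1, and (6.1). □

## 8. Conclusions.

We have bounded what can be gained by changing the scaling, the trust region, or any other component of the algorithms in [8], as long as they remain deterministic and use only products and linear solves. On the linear–quadratic problems (1.1) with $\gamma\le1/8$, the best rate that is uniform in the number of controls is linear with ratio $q$, and a constant scaling attains it. When the condition number exceeds the number of controls, the $\sqrt n$ dependence of path–following methods is necessary.

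Several questions remain. The first pair of bounds in Corollary 7.1 can differ by a logarithmic factor, and we have not tried to reduce the constants. The construction adapts $A$ to the calls, so it gives no lower bound for randomized algorithms. It would also be useful to know how the bound changes when $A$ is required to have a given smoothing property, as it does for elliptic and parabolic state equations.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log–barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self–concordant barrier interior point method is strongly polynomial*, in Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

[3] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second–order methods for smooth convex optimization*, Math. Programming, 178 (2019), pp. 327–360.

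[4] Z.-Z. Bai, *Modulus–based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[5] J. Batson, D. A. Spielman, and N. Srivastava, *Twice–Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[6] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[7] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Trans. Algorithms, 12 (2016).

[8] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust–region interior–point SQP algorithms for a class of nonlinear programming problems*, SIAM J. Control Optim., 36 (1998), pp. 1750–1794. Equation and statement numbers refer to Tech. Rep. TR94–45, Rice University, revised December 1996.

[9] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration–complexity bounds*, Math. Programming, 113 (2008), pp. 1–14.

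[10] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[11] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine–scaling interior–point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

[12] M. Hintermüller, K. Ito, and K. Kunisch, *The primal–dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[13] M. Hintermüller and M. Ulbrich, *A mesh–independence result for semismooth Newton methods*, Math. Programming, 101 (2004), pp. 151–184.

[14] U. Jang and E. K. Ryu, *Higher–order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[15] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

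[16] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[17] A. S. Nemirovsky, *Information–based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[19] I. P. A. Papadopoulos and M. Hintermüller, *Mesh–dependent iteration count growth in primal–dual active set strategies*, arXiv:2607.26622, 2026.

[20] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long–step primal–dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[21] M. Ulbrich and S. Ulbrich, *Superlinear convergence of affine–scaling interior–point Newton methods for infinite–dimensional nonlinear problems with pointwise bounds*, SIAM J. Control Optim., 38 (2000), pp. 1938–1984.
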